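\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\HH}{\mathsf{H}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sec}{Sec}

\title{Curvature of the Sinkhorn Riemannian metric}
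\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Hessian of the Sinkhorn divergence defines a Riemannian metric on probability measures, a regularized substitute for the Wasserstein-2 geometry. Wasserstein space is non-negatively curved, with curvature given by Otto's formula. We find the entropic counterpart of this formula, in closed form, at every compactly supported measure, in every dimension and for every regularization $\eps>0$. Its leading term is the squared norm of the divergence-free part of an edge flow on the self-transport plan. At measures bounded below, the formula gives the fourth-order expansion of the geodesic Sinkhorn distance. We deduce that the curvature bound of Wasserstein space survives no amount of regularization: the sectional curvature takes every real value at every atomless measure, even on an interval, and no open set of measures has curvature bounded above or below in the sense of Alexandrov. For fixed potentials, on the other hand, the curvature is at least $-C\eps$ uniformly in the measure. It converges to Otto's as $\eps\to0$ under a mild integrability condition, which cannot be dropped.
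\end{abstract}

\section{Introduction}

Entropic regularization is a standard way of making optimal transport tractable \cite{cuturi}. For probability measures $\mu,\nu$ on a compact set $\X\subset\R^d$, it replaces the squared Wasserstein-2 distance by
\[
\mathrm{OT}_\eps(\mu,\nu):=\min_{\pi}\int|x-y|^2\,d\pi+\eps\,\mathrm{KL}(\pi|\mu\otimes\nu),
\]
where $\pi$ ranges over couplings. Subtracting the self-transport costs gives the \emph{Sinkhorn divergence} \cite{genevay}
\[
S_\eps(\mu,\nu):=\mathrm{OT}_\eps(\mu,\nu)-\tfrac12\mathrm{OT}_\eps(\mu,\mu)-\tfrac12\mathrm{OT}_\eps(\nu,\nu),
\]
which vanishes on the diagonal and is positive elsewhere \cite{feydy}.

Much of the unregularized theory rests on Otto's Riemannian picture \cite{otto}. There the gradient of a potential energy $\mu\mapsto\int U\,d\mu$ is the vector field $\nabla U\in L^2(\mu)$. The unnormalized sectional curvature of the plane spanned by two such gradients is
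\begin{equation}\label{eq:otto}
R^0_\mu(U,W)=3\inf_{\varphi\in C_c^\infty(\R^d)}\int|\nabla^2W\,\nabla U-\nabla\varphi|^2\,d\mu ;
\end{equation}
see \cite{otto,lott,gigli,sturm}. This is non-negative, and it is zero when $d=1$. Its sign reflects a basic metric fact: Wasserstein space has non-negative curvature in the sense of Alexandrov \cite[Theorem 7.3.2]{ags}.

Lavenant, Luckhardt, Mordant, Schmitzer and Tamanini \cite{llmst} built a regularized version of this picture. They introduced the \emph{Sinkhorn Riemannian metric}
\[
g^\eps_\mu(\dot\mu,\dot\mu):=\lim_{t\to0}\frac{S_\eps(\mu,\mu_t)}{t^2}
\]
and its geodesic distance $d_S$. Later work treats gradient flows in this geometry \cite{hl}, the second-order expansion and discretization of $d_S$ \cite{lls}, second-order geometry and statistical inference \cite{sgm}, and the limit of $g^\eps$ at measures with a density \cite{xu}.

Less is known about curvature. Mordant and Xu \cite{mx} proved that on smooth families of $N$ separated particles with fixed weights, the curvature of $g^\eps$ converges to that of the Wasserstein metric. At such measures \eqref{eq:otto} vanishes, so their theorem does not see the curvature of Wasserstein space itself. Brugnerotto, Lavenant and Zhang \cite{blz} showed that the manifold of centered Gaussians has sectional curvatures of both signs when $d\ge2$. Navas \cite{navas} constructed the Levi-Civita connection for kernels of finite smoothness, a class that excludes the quadratic cost, and left curvature to future work. We know of no counterpart of \eqref{eq:otto} for the whole space, and of no result that decides whether $d_S$ satisfies some curvature bound, possibly depending on $\eps$.

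This paper computes the curvature, settles the question of curvature bounds, and studies the limit $\eps\to0$. The setting is as follows.

\begin{assumption}\label{assump}
The set $\X\subset\R^d$, $d\geq1$, is compact and convex with non-empty interior, and $\mu\in\PX$. Unless stated otherwise, the potentials $U,V,W$ are real polynomials.
\end{assumption}

Theorem \ref{thm:formula} gives the curvature $R^\eps_\mu(U,W)$ as a sum of three explicit terms. The first is of O'Neill type. It is the squared norm of the divergence-free part of an edge flow, in the Hodge decomposition that \cite{mx} use to bound the metric. The second has the shape of a Gauss equation, and the third measures the failure of two higher-order Hessians to commute.

When $\mu$ is bounded below by a multiple of Lebesgue measure on $\X$, two further results explain the meaning of this formula. First, $R^\eps_\mu$ is the fourth-order coefficient in the expansion of the distance $d_S$, exactly as on a smooth manifold (Theorem \ref{thm:distance}). Second, polynomials are the natural class of potentials: among velocities given by distributions, their gradients are exactly those along which the Levi-Civita connection is defined (Proposition \ref{prop:domain}).

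The formula has two consequences that point in opposite directions. For fixed $\eps$, the sectional curvature is unbounded on both sides at every atomless measure, and $(\PX,d_S)$ satisfies no Alexandrov bound, even locally (Theorem \ref{thm:nobound}). This includes $d=1$, where Wasserstein space is flat. For fixed potentials, every limit point of $R^\eps_\mu(U,W)$ as $\eps\to0$ lies in $[0,R^0_\mu(U,W)]$, whatever the measure. Under a mild condition the limit is $R^0_\mu(U,W)$ (Theorem \ref{thm:limit}), and Example \ref{ex:fail} shows that some condition is needed.

Section \ref{sec:prelim} fixes coordinates and notation. We derive the formula in Section \ref{sec:formula} and relate it to $d_S$ in Section \ref{sec:distance}. Sections \ref{sec:nobound} and \ref{sec:limit} contain the two consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sinkhorn divergences}

Let $f$ be the symmetric Schr\"odinger potential of $\mu$, so that the kernel
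\[
k_\mu(x,y):=\exp\big((f(x)+f(y)-|x-y|^2)/\eps\big)
\]
satisfies $\int k_\mu(x,y)\,d\mu(y)=1$ for all $x\in\R^d$. The self-transport plan is $\pi:=k_\mu\,\mu\otimes\mu$, and its Markov operator is $K_\mu\varphi(x):=\int k_\mu(x,y)\varphi(y)\,d\mu(y)$. This operator is compact on $C(\supp\mu)$ and on $L^2(\mu)$. On the latter it is self-adjoint with spectrum in $[0,1]$, and the eigenvalue $1$ is simple \cite[Propositions 3.6 and 4.2]{llmst}.

Put $h:=\eps/2$. The dilation $x\mapsto x/\sqrt h$ changes the regularization to $2$ and divides $S_\eps$ by $h$. \textbf{We therefore take $\eps=2$ in the coordinates below and in all proofs of Sections \ref{sec:formula}--\ref{sec:nobound}.}

\subsubsection{The Sinkhorn Riemannian metric}

Let $\F$ be the real Fock space of power series $u=\sum_{i\in\mathbb N^d}u_iz^i$ with $\|u\|^2:=\sum i!\,u_i^2<\infty$. Its elements are entire functions, so they are determined by their values on $\X$. Its reproducing kernel is $e^{x\cdot z}$, and multiplication by $e^{-|x|^2/2}$ identifies it with the Gaussian RKHS used in \cite{llmst}. For a compactly supported distribution $\sigma$ let $\hat\sigma(z):=\sigma(x\mapsto e^{x\cdot z})$. Then $\langle\hat\sigma,u\rangle=\sigma(u)$ for $u\in\F$.

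To $\mu$ we attach $\alpha:=e^{(f-|x|^2)/2}\mu$ and $B:=\hat\alpha$. These satisfy
\[
\mu=B\alpha,\qquad \pi=e^{x\cdot y}\alpha\otimes\alpha,\qquad\|B\|=1 .
\]
We use the following facts from \cite[Theorems 4.8, 4.12, 5.2 and 5.4]{llmst}. The map $\mu\mapsto\alpha$ is a weak-$*$ homeomorphism onto the non-negative measures on $\X$ with $\|\hat\alpha\|=1$. In the coordinate $B$, the metric is
\begin{equation}\label{eq:metric}
g(v,v)=\|v\|^2+2\big\langle v/B,(I-K_\mu)^{-1}(v/B)\big\rangle_{L^2(\mu)},\qquad v\in B^\perp .
\end{equation}
The squared distance $d_S^2$ is the minimum of $\int_0^1g(\dot B_t,\dot B_t)\,dt$ over curves in $\PX$ with given endpoints and $(B_t)\in H^1((0,1);\F)$. This minimum is attained, and $d_S$ metrizes the weak-$*$ topology.

Transferring $K_\mu$ to $\F$ through $Ku:=B\,K_\mu(u/B)$, we can also write
\begin{equation}\label{eq:K}
\langle Ku,u'\rangle=\alpha(uu'/B),\qquad g(v,v')=\langle v,(I+K)(I-K)^{-1}v'\rangle .
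\end{equation}
Here $KB=B$, and $(I-K)^{-1}$ is always taken on $B^\perp$.

\subsection{Operators on the self-transport plan}

For a function $\phi(x,y)$ let $\phi^\top(x,y):=\phi(y,x)$ and $\bar\phi(x):=\int\phi(x,y)k_\mu(x,y)\,d\mu(y)$. Let $\PP$ be the orthogonal projection in $L^2(\pi)$ onto the orthogonal complement of the functions $a(x)+b(y)$. Conditioning on each variable shows that
\begin{equation}\label{eq:P}
\PP\phi=\phi-\big(a(x)\pm a(y)\big),\quad a=(I\pm K_\mu)^{-1}\bar\phi,\qquad\text{if }\phi^\top=\pm\phi .
\end{equation}
When $\mu$ has finite support, antisymmetric functions are edge flows on the graph with weights $\pi$. On these, $\PP$ is the Hodge projection onto divergence-free flows \cite{lim,mx}.

We also need the classical calculus of Wick symbols \cite{berezin}. A polynomial $\phi=\sum c_{ij}x^iy^j$ defines the operator $\Op(\phi):=\sum c_{ij}z^i\partial^j$. Since $\partial_l$ is adjoint to $z_l$ in $\F$, the formal adjoint of $\Op(\phi)$ is $\Op(\phi^\top)$. The Leibniz rule gives
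\begin{equation}\label{eq:wick}
\Op(\phi)\Op(\psi)=\Op(\phi\psi+\phi\bullet\psi),\qquad \phi\bullet\psi:=\sum_{i\ne0}\frac1{i!}\,\partial_y^i\phi\;\partial_x^i\psi .
\end{equation}
Differentiating $B=\hat\alpha$ under the integral sign links this calculus to the plan:
\begin{equation}\label{eq:I}
\Op(\phi)B=\bar\phi\,B,\qquad I_\phi(B):=\langle B,\Op(\phi)B\rangle=\int\phi\,d\pi .
\end{equation}

\subsection{Notation and conventions}

We write $\|\cdot\|_\pi$ and $\|\cdot\|_\mu$ for the $L^2$ norms, and similarly for inner products. Norms and inner products without a subscript are those of $\F$.

\subsubsection{Jets}

For general $h=\eps/2$ and non-zero multi-indices $i,j$, set
\[
J_U(x):=\bigg[\frac{h^{(|i|-1)/2}}{\sqrt{i!}}\,\partial^iU(x)\bigg]_{i},\qquad
\HH_U(x):=\bigg[\frac{h^{(|i|+|j|-2)/2}}{\sqrt{i!\,j!}}\,\partial^{i+j}U(x)\bigg]_{i,j}.
\]
This vector and this symmetric matrix have finitely many non-zero entries. At $h=0$ they reduce to $\nabla U$ and $\nabla^2U$. Define
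\begin{align*}
\Gamma_{UW}(x,y)&:=J_U(x)^\top J_W(y),\qquad\qquad \Gamma^\pm_{UW}:=\tfrac12(\Gamma_{UW}\pm\Gamma_{WU}),\\
\tau_{UW}(x,y)&:=\tr\big(\HH_U(x)\HH_U(y)\HH_W(x)\HH_W(y)-\HH_U(x)\HH_W(y)\HH_U(x)\HH_W(y)\big).
\end{align*}
Then $\Gamma^+_{UW}$ is symmetric in $(x,y)$ and $\Gamma^-_{UW}$ is antisymmetric.

\subsubsection{Finite-dimensional models}

The image of $\PX$ in the unit sphere of $\F$ is compact and has no interior, so we must say what curvature means. Let $\D\subset\F$ consist of the $\hat\sigma$ for which $\sigma$ is a finite sum of partial derivatives of signed measures on $\X$. This space contains the range of $K$ and is invariant under every $\Op(\phi)$.

Fix a closed cube $Q\supset\X$, and let $|\sigma|_m$ be the norm dual to that of $C^m(Q)$. Restriction maps $\F$ boundedly into every $C^m(Q)$, and $V\hat\sigma$ is the transform of $V(-\partial)\sigma$. Hence
\begin{equation}\label{eq:smoothing}
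\|V\hat\sigma\|\le C_{V,m}|\sigma|_m\qquad\text{for every polynomial }V .
\end{equation}
Because $B>0$ on $Q$, the formulas \eqref{eq:K} also make sense for distributions $\alpha'$ with $|\alpha'-\alpha|_m$ small and $B':=\hat\alpha'$ of norm one. They define an inner product on $B'^\perp$ that depends smoothly on $\alpha'$ in the norm $|\cdot|_m$.

For a finite-dimensional subspace $\V\subset\D$ containing $B$, let $\N_\V$ be a small neighborhood of $B$ in the unit sphere of $\V$. Equipped with $g$, it is an ordinary smooth Riemannian manifold, which we call a \emph{model} at $\mu$. A statement holds in \emph{all large models} if it holds whenever $\V$ contains a certain finite set. We will see that the curvature is the same in all large models, and then that it is the curvature of $d_S$.

\section{A formula for the curvature}\label{sec:formula}

Write $X_U$ for the $g^\eps$-gradient of $\mu\mapsto\int U\,d\mu$. This section proves our main result.

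\begin{theorem}[Curvature of $g^\eps$]\label{thm:formula}
For every $\eps>0$ and $\mu\in\PX$ we have $g^\eps_\mu(X_U,X_W)=\int\Gamma_{UW}\,d\pi$. In all large models at $\mu$, the curvature $g^\eps(R(X_U,X_W)X_W,X_U)$ equals
\begin{equation}\label{eq:main}
\begin{split}
R^\eps_\mu(U,W):={}&\frac6\eps\,\|\PP\Gamma^-_{UW}\|_\pi^2
+\frac2\eps\Big(\|\PP\Gamma^+_{UW}\|_\pi^2-\langle\PP\Gamma_{UU},\PP\Gamma_{WW}\rangle_\pi\Big)\\
&+\frac\eps2\int\tau_{UW}\,d\pi .
\end{split}
\end{equation}
\end{theorem}

Under the dilation, $U$ becomes $h^{-1}U(\sqrt h\,\cdot)$ and both sides of both identities are divided by $h$. It thus suffices to treat $\eps=2$.

\begin{remark}
At a Dirac mass $\PP=0$, so $R^\eps_{\delta_x}(U,W)=\frac\eps4\|[\HH_U(x),\HH_W(x)]\|_{\mathrm{HS}}^2\ge0$. The right-hand side of \eqref{eq:main} also makes sense for Gaussians. For $\mu=N(0,\mathrm{diag}(a,b))$, $U=|x|^2/4$ and $W=x_1x_2$ it equals
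\[
\frac14\Big(\frac{(a+b)^2}{a'+b'}-\frac{a^2}{a'}-\frac{b^2}{b'}\Big),\qquad a'=\sqrt{a^2+\eps^2/16},\quad b'=\sqrt{b^2+\eps^2/16}.
\]
This agrees with the value obtained by a different method in \cite[Example 4.3]{blz}.
\end{remark}

We start from the expression of curvature through the cometric, due to Micheli, Michor and Mumford \cite{mmm}. Let $X,Y$ be gradient fields on a finite-dimensional Riemannian manifold, and let $a=g(X,X)$, $b=g(X,Y)$, $c=g(Y,Y)$. Then
\begin{equation}\label{eq:mario}
\begin{split}
g(R(X,Y)Y,X)={}&\tfrac12\big(XXc+YYa-(XY+YX)b\big)\\
&+\tfrac14\big(|\grad b|_g^2-g(\grad a,\grad c)\big)-\tfrac34|[X,Y]|_g^2 .
\end{split}
\end{equation}
It follows from the symmetry of Hessians and the resulting identity $2\nabla_XY=\grad b+[X,Y]$. We compute the ingredients in Section \ref{sub:grad} and assemble them in Section \ref{sub:cancel}.

\subsection{Gradients and brackets}\label{sub:grad}

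The first assertion of the next lemma says that gradients of potential energies are infinitesimal rotations of the sphere. This observation is due to Hardion and Lavenant \cite{hl}.

\begin{lemma}\label{lem:fields}
Let $A_U:=\Op(U(x)-U(y))$. At every point $B'$ of a model, $X_U=A_UB'$. The derivative of the quadratic form $I_\phi$ along this linear vector field is $I_{D_U\phi}$, where
\[
D_U\phi:=\sum_{i\ne0}\frac1{i!}\Big(\partial^iU(x)\,\partial_y^i\phi+\partial^iU(y)\,\partial_x^i\phi\Big).
\]
Moreover, $g(X_U,X_W)=I_{\Gamma_{UW}}=I_{\Gamma^+_{UW}}$ and $[X_U,X_W]=-2\Op(\Gamma^-_{UW})B'$.
\end{lemma}

\begin{proof}
The potential energy is $I_{U(x)}(B')=\langle B',UB'\rangle$. By \eqref{eq:K}, $K(UB')=U(\partial)B'$. Hence the differential of the energy is $v\mapsto\langle(I+K)(UB'),v\rangle$, and its gradient is $(I-K)(UB')=A_UB'$.

Since $A_U$ is skew, the derivative of $I_\phi$ along $X_U$ is $\langle B',[\Op(\phi),A_U]B'\rangle$. By \eqref{eq:wick}, this commutator is $\Op(D_U\phi)$. The last two claims follow from $D_W(U(x))=\Gamma_{UW}$, $D_W(U(y))=\Gamma_{WU}$ and $[X_U,X_W]=[A_W,A_U]B'$.
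\end{proof}

At the base point, the resolvents of $K$ enter only through the projection $\PP$.

\begin{lemma}\label{lem:norms}
If $\phi,\psi$ are symmetric polynomials, then at $B$ we have $\grad I_\phi\in\D$ and
\[
\tfrac14g(\grad I_\phi,\grad I_\psi)=\langle\PP\phi,\PP\psi\rangle_\pi+\int\phi\bullet\psi\,d\pi .
\]
If $\phi$ is antisymmetric, then $|\Op(\phi)B|_g^2=-\|\PP\phi\|_\pi^2-\int\phi\bullet\phi\,d\pi$.
\end{lemma}

\begin{proof}
In the symmetric case $dI_\phi(v)=2\langle\Op(\phi)B,v\rangle$, so
\[
\grad I_\phi=2\big(I-2K(I+K)^{-1}\big)\Op(\phi)B\in\D.
\]
By \eqref{eq:wick} and \eqref{eq:I},
\[
\tfrac14g(\grad I_\phi,\grad I_\psi)=\int(\phi\psi+\phi\bullet\psi)\,d\pi-2\langle\bar\phi,(I+K_\mu)^{-1}\bar\psi\rangle_\mu .
\]
In the antisymmetric case \eqref{eq:metric} gives
\[
|\Op(\phi)B|_g^2=-\int(\phi^2+\phi\bullet\phi)\,d\pi+2\langle\bar\phi,(I-K_\mu)^{-1}\bar\phi\rangle_\mu .
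\]
Finally, \eqref{eq:P} gives $\langle\PP\phi,\PP\psi\rangle_\pi=\langle\phi,\psi\rangle_\pi-2\langle\bar\phi,(I\pm K_\mu)^{-1}\bar\psi\rangle_\mu$ in the two respective cases.
\end{proof}

\subsection{Cancellation of the local terms}\label{sub:cancel}

The terms that do not involve $\PP$ are indexed by graphs on four vertices. All the trees cancel.

\begin{lemma}\label{lem:graphs}
Write $\Gamma^\pm=\Gamma^\pm_{UW}$, and let
\begin{align*}
T_1&:=\frac12\int\Big(D_UD_U\Gamma_{WW}+D_WD_W\Gamma_{UU}-(D_UD_W+D_WD_U)\Gamma_{UW}\Big)d\pi,\\
T_2&:=\int\Big(\Gamma^+\bullet\Gamma^+-\Gamma_{UU}\bullet\Gamma_{WW}+3\,\Gamma^-\bullet\Gamma^-\Big)d\pi .
\end{align*}
Then $T_1+T_2=\int\tau_{UW}\,d\pi$.
\end{lemma}

\begin{proof}
Consider a connected bipartite graph whose vertices $l$ carry polynomials $V_l$. Form
\[
\prod_{\text{edges }ll'}\big(e^{\nabla_{z_l}\cdot\nabla_{z_{l'}}}-1\big)\prod_lV_l(z_l),
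\]
and set $z_l=x$ on one side of the graph and $z_l=y$ on the other. As $\pi$ is symmetric, the $\pi$-integral of this function depends only on the labeled graph. We denote it by $[1234]$ for a path and by $(1234)$ for a cycle. For a star on four vertices with center $l$ we write $s_l$.

A single edge represents $\Gamma_{V_1V_2}$, and $\int\Gamma_{V_1V_2}\bullet\Gamma_{V_3V_4}\,d\pi=[1234]$. Now use the identity $\prod_l q_l-1=\sum_{S\ne\emptyset}\prod_{l\in S}(q_l-1)$. It shows that $D_V$ adds a vertex labeled $V$ to either side and sums over all ways of joining it to a non-empty set of vertices of the other side. Applying this twice to an edge gives
\[
\int D_{V_4}D_{V_3}\Gamma_{V_1V_2}\,d\pi=s_1+s_2+[1234]+[3214]+[2134]+[3124]+(1234)+(2134).
\]
With two labels $U$ and two labels $W$, put
\begin{gather*}
s=s_U+s_W,\qquad a=[UWWU]+[WUUW],\qquad b=[UUWW],\qquad c=[UWUW],\\
e=(UUWW),\qquad e'=(UWUW).
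\end{gather*}
Then
\begin{align*}
T_1&=\tfrac12\big((2s+2a+4b+4e)-(2s+a+2b+4c+2e+2e')\big)=\tfrac a2+b-2c+e-e',\\
T_2&=\tfrac14(2c+a)-b+\tfrac34(2c-a)=-\tfrac a2-b+2c .
\end{align*}
So $T_1+T_2=e-e'$. Expanding each edge of the two cycles as $\sum_{i\ne0}\partial_{z_l}^i\partial_{z_{l'}}^i/i!$ produces the two traces in $\tau_{UW}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
The first claim is part of Lemma \ref{lem:fields}. Let $\mathcal U$ be a finite-dimensional space of polynomials. Call $\V$ \emph{adapted} to $\mathcal U$ if it contains
\[
B,\qquad A_VB,\qquad A_VA_{V'}B,\qquad \grad I_{\Gamma^+_{VV'}}(B)\qquad\text{for all }V,V'\in\mathcal U .
\]
Suppose this holds and $U,W\in\mathcal U$. The gradient of the potential energy within $\N_\V$ is the $g$-orthogonal projection $\tilde X_V$ of $X_V$ onto the tangent space $\V\cap B'^\perp$. Let $n_V:=X_V-\tilde X_V$, a smooth map from $\N_\V$ to $\F$.

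Along a curve $B'=B+sA_{V'}B+O(s^2)$ in $\N_\V$, the vector $A_VB'$ is orthogonal to $B'$ and within $O(s^2)$ of $\V$. Thus $n_V=O(s^2)$. In other words, $n_V$ and its derivative along $X_{V'}$ vanish at $B$. It follows that at $B$
\[
[\tilde X_U,\tilde X_W]=[X_U,X_W],\qquad \tilde X_{V'}\tilde X_VI_\phi=I_{D_{V'}D_V\phi}.
\]
Next, $g(\tilde X_V,\tilde X_{V'})=I_{\Gamma_{VV'}}-g(n_V,n_{V'})$. At $B$ the last term has zero differential, and its Hessian vanishes on the span of $X_U$ and $X_W$. It therefore does not contribute to \eqref{eq:mario}. The gradient of $I_{\Gamma_{VV'}}$ at $B$ is tangent to $\N_\V$ by assumption.

We may thus evaluate \eqref{eq:mario} for $\tilde X_U,\tilde X_W$ using Lemmas \ref{lem:fields} and \ref{lem:norms}. The result is
\[
T_1+T_2+\|\PP\Gamma^+_{UW}\|_\pi^2-\langle\PP\Gamma_{UU},\PP\Gamma_{WW}\rangle_\pi+3\|\PP\Gamma^-_{UW}\|_\pi^2 ,
\]
and Lemma \ref{lem:graphs} completes the proof.
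\end{proof}

We record a by-product. At $B$, the integral curve of $\tilde X_V$ has acceleration $A_V^2B$ and covariant acceleration $\frac12\grad I_{\Gamma_{VV}}$. Hence the geodesic with initial velocity $X_V$ has initial acceleration
\begin{equation}\label{eq:accel}
A_V^2B-\tfrac12\grad I_{\Gamma_{VV}}(B),
\end{equation}
which is the same in every adapted model.

\subsection{The geodesic equation and the role of polynomials}

For a smooth function $Y$ on $Q$, consider the quadratic form
\[
L_Y(\sigma,v):=\|v\|^2+4\langle v,\widehat{Y\sigma}\rangle+2\|\widehat{Y\sigma}\|^2-2\langle\hat\sigma,\widehat{Y^2\sigma}\rangle .
\]
If $\alpha$ comes from a probability measure $\mu$, then
\[
L_Y(\alpha,v)=\|v\|^2+4\langle v/B,Y\rangle_\mu-2\langle Y,(I-K_\mu)Y\rangle_\mu.
\]
Comparing with \eqref{eq:metric}, we get
\begin{equation}\label{eq:dual}
g(v,v)\ge L_Y(\alpha,v)\qquad\text{for all }Y\text{ and all }v\perp B .
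\end{equation}

\begin{lemma}\label{lem:EL}
Let $B_t=\hat\alpha_t$, $t\in[0,1]$, be a geodesic of $\N_\V$ with squared speed $\lambda$. With $K$ taken at $B_t$, define
\[
\Psi_t:=(I-K)^{-1}\dot B_t,\quad Y_t:=\frac{\Psi_t}{B_t},\quad P_t:=(I+K)\Psi_t,\quad F_t:=\frac{\Psi_t^2}{B_t}-\widehat{Y_t^2\alpha_t}-\lambda B_t .
\]
For a curve of distributions let $\mathcal Q(\sigma_\cdot):=\int_0^1\big(L_{Y_t}(\sigma_t,\partial_t\hat\sigma_t)-\lambda\|\hat\sigma_t\|^2\big)dt$. Then
\begin{equation}\label{eq:Q}
\mathcal Q(\alpha_\cdot+\sigma_\cdot)=2\int_0^1\big(\langle P_t,\partial_t\hat\sigma_t\rangle+\sigma_t(F_t)\big)dt+\mathcal Q(\sigma_\cdot),
\end{equation}
and
\begin{equation}\label{eq:EL}
\sigma(F_t-\dot P_t)=0\qquad\text{whenever }\hat\sigma\in\V .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $t$. Since $\widehat{Y\alpha}=K\Psi$ and $\dot B+K\Psi=\Psi$, we have
\[
L_Y(\alpha,\dot B)=\|\dot B\|^2+2\langle\dot B,K\Psi\rangle=g(\dot B,\dot B).
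\]
So $\mathcal Q(\alpha_\cdot)=0$. The part of $L_Y(\alpha+\sigma,\dot B+w)$ that is linear in $(\sigma,w)$ is
\[
2\langle\dot B+2K\Psi,w\rangle+\sigma\big(4Y\Psi-2Y^2B-2\widehat{Y^2\alpha}\big),
\]
which gives \eqref{eq:Q}.

The derivative of $L_Y(\alpha,\dot B)$ with respect to $Y$ in a direction $Y'$ is $4\alpha(Y'(\dot B+K\Psi-YB))=0$. Therefore the linear term in \eqref{eq:Q} is the first variation of the energy in $\N_\V$, and \eqref{eq:EL} holds for $\hat\sigma\in\V\cap B^\perp$. It also holds for $\sigma=\alpha$, because $\alpha(F)=-\lambda$ and $\langle\dot P,B\rangle=-\langle P,\dot B\rangle=-\lambda$.
\end{proof}

The term $\Psi^2/B$ may have poles at the complex zeros of $B$, and this is what singles out polynomial potentials. Let $c_\V(v,v)$ be the initial acceleration of the geodesic of $\N_\V$ that leaves $B$ with velocity $v$. Its polarization $c_\V(v,v')$ is, up to sign, the Christoffel symbol of the model. The next result is not used later.

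\begin{proposition}[Domain of the connection]\label{prop:domain}
Suppose that $\mu\ge c\,\mathrm{Leb}|_\X$ with $c>0$, and let $v\in\D\cap B^\perp$. The following are equivalent:
\begin{enumerate}
\item for every $v'\in\D\cap B^\perp$, the vectors $c_\V(v,v')$ are bounded as $\V\supset\{B,v,v'\}$ varies;
\item $v=X_U$ for a polynomial $U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Psi=(I-K)^{-1}v$ and $\Psi'=(I-K)^{-1}v'$, both in $\D$. Let $G$ be $(I+K)(I-K)^{-1}$ on $B^\perp$ and the identity on $\R B$. Polarizing \eqref{eq:EL} at $t=0$ gives
\[
\langle\hat\sigma,Gc_\V(v,v')\rangle=\sigma(\Psi\Psi'/B)+\langle\hat\sigma,u\rangle,\qquad\hat\sigma\in\V,
\]
with $u\in\F$ independent of $\V$. So $c_\V(v,v')$ is bounded if and only if $\Psi\Psi'/B$ agrees on $\X$ with an element of $\F$. This holds if $v=X_U$, since then $\Psi/B=U-\int U\,d\mu$.

Conversely, the choice $\Psi'=e^{x_0\cdot z}-B(x_0)B$ with $x_0\in\X$ shows that $Y:=\Psi/B$ is entire. For real $x$ let $M(x):=\max_{y\in\X}e^{x\cdot y}$. Then $|\Psi(x)|\le C(1+|x|)^mM(x)$ for some $m$, and $B(x)\ge C^{-1}(1+|x|)^{-d}M(x)$. Thus $|Y(x)|\le C(1+|x|)^{m+d}$.

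Fix a real unit vector $e$. The functions $\zeta\mapsto\Psi(\mathrm i\zeta e)$ and $\zeta\mapsto B(\mathrm i\zeta e)$ have exponential type and polynomial growth for real $\zeta$, so they lie in the Cartwright class. So does their entire quotient, and the type of a function in this class is determined by its growth on the imaginary axis \cite[Lecture 16]{levin}. Hence $\zeta\mapsto Y(\zeta e)$ has type zero. By the Phragm\'en--Lindel\"of principle it is a polynomial of degree at most $m+d$. As $e$ is arbitrary, $Y$ is a polynomial, and $v=(I-K)(YB)=X_Y$.
\end{proof}

\section{Fourth-order expansion of the Sinkhorn distance}\label{sec:distance}

Points of a model need not be positive measures, and geodesics of $d_S$ need not stay in any model. We now show that neither fact matters at the order at which curvature appears.

\begin{theorem}\label{thm:distance}
Suppose that $\mu\ge c\,\mathrm{Leb}|_\X$ with $c>0$, and let $\mathcal U$ be a finite-dimensional space of polynomials. For each $U\in\mathcal U$ and all small $r>0$ there is a measure $\mu^U_r\in\PX$ with coordinate $B+rX_U+O(r^2)$, such that $\mu_r^0=\mu$ and
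\begin{equation}\label{eq:expansion}
d_S(\mu_r^U,\mu_r^W)^2=r^2\,g^\eps_\mu(X_U-X_W,X_U-X_W)-\frac{r^4}3R^\eps_\mu(U,W)+o(r^4)
\end{equation}
as $r\to0$, for all $U,W\in\mathcal U$.
\end{theorem}

Fix $\V$ adapted to $\mathcal U$. We first replace the distributions of the model by measures.

\begin{lemma}\label{lem:realize}
There are $m\geq1$ and $C>0$ with the following property. For all small $r>0$ there is a linear map $\sigma\mapsto\rho_\sigma\in L^\infty(\alpha)$, defined for $\hat\sigma\in\V$, such that
\[
\|\rho_\sigma\|_\infty\le Cr^{-1/2}\|\hat\sigma\|,\qquad|\rho_\sigma\alpha-\sigma|_m\le Cr^5\|\hat\sigma\| .
\]
\end{lemma}

\begin{proof}
It suffices to treat a basis of $\V$. Let $m_0$ bound the order of the derivatives that occur in it. For polynomials $q$ of degree at most $n$, Markov's inequality on a convex body \cite{wilhelmsen} states that $\sup_\X|\nabla q|\le Cn^2\sup_\X|q|$. It implies $\sup_\X|q|\le Cn^{2d}\int_\X|q|$, and hence
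\[
|\sigma(q)|\le Cn^a\int|q|\,d\alpha,\qquad a:=2m_0+2d .
\]
By the Hahn--Banach theorem there is $\rho_\sigma$ with $\|\rho_\sigma\|_\infty\le Cn^a$ such that $\rho_\sigma\alpha-\sigma$ annihilates all these polynomials.

Let $m=11a$ and $\|\varphi\|_{C^m(Q)}\le1$. Jackson's theorem provides polynomials $q_l$ of degree at most $2^ln$ with $\sup_Q|\varphi-q_l|\le C(2^ln)^{-m}$. By Markov's inequality they converge to $\varphi$ in $C^{m_0}(Q)$. Therefore
\[
|(\rho_\sigma\alpha-\sigma)(\varphi)|\le\sum_{l\ge0}|(\rho_\sigma\alpha-\sigma)(q_{l+1}-q_l)|\le C\sum_{l\ge0}(2^ln)^{a-m}\le Cn^{-10a}.
\]
Take $n=\lfloor r^{-1/(2a)}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distance}]
If $\hat\alpha'\in\N_\V$ is within $O(r)$ of $B$, then $(1+\rho_{\alpha'-\alpha})\alpha$ is a positive measure for small $r$. We normalize its transform to have norm one and call the result the \emph{realization} of $\alpha'$. It differs from $\alpha'$ by $O(r^6)$ in $|\cdot|_m$. Let $\mu_r^U$ be the probability measure given by the realization of $\exp_B(rX_U)$, where $\exp$ is the exponential map of $\N_\V$.

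Let $B_t=\hat\alpha_t$ be the geodesic of $\N_\V$ from $\exp_B(rX_U)$ to $\exp_B(rX_W)$. It is smooth in $(r,t)$ up to $r=0$, and we use the notation of Lemma \ref{lem:EL}. By Theorem \ref{thm:formula} and the classical expansion of a Riemannian distance in normal coordinates, $\lambda$ equals the right-hand side of \eqref{eq:expansion}. It remains to compare $\lambda$ with $d_S^2:=d_S(\mu_r^U,\mu_r^W)^2$.

\medskip\noindent\textbf{Upper bound.} Realizing each $\alpha_t$ changes position and velocity by $O(r^6)$ in $|\cdot|_m$. Since $g$ is smooth in that norm, $d_S^2\le\lambda+O(r^6)$.

\medskip\noindent\textbf{The residual of the geodesic equation.} Let $V=W-U$, shifted by a constant so that $\int V\,d\mu=0$. Then $\dot B_t=rX_V+O(r^2)$. Hence $\Psi_t=rVB_t+O(r^2)$ and $Y_t=rV+O(r^2)$ in $C^m(Q)$. We split
\begin{equation}\label{eq:split}
\begin{gathered}
F_t-\dot P_t=\frac{(\Psi_t-rVB_t)^2}{B_t}+E_t,\\
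E_t:=2rV\Psi_t-r^2V^2B_t-\widehat{Y_t^2\alpha_t}-\lambda B_t-\dot P_t .
\end{gathered}
\end{equation}
The first term carries all the poles, and it is $O(r^4)$ in $C^m(Q)$. The second is a smooth function of $(r,t)$ with values in $\F$. This follows from \eqref{eq:smoothing}, since $\Psi_t$ is the transform of $\dot\alpha_t+Y_t\alpha_t$.

We claim that $\|E_t\|=O(r^3)$. Along geodesics of $\N_\V$, the residual $F-\dot P$ is a smooth function of position and velocity, quadratic in the velocity. Its value at $(B,X_V)$ is determined by $B$, $X_V$ and the acceleration \eqref{eq:accel}. That value is therefore unchanged if we enlarge $\V$ by the transform of a Dirac mass at $x\in\X$. By \eqref{eq:EL} it vanishes at $x$. Thus $E_t(x)=O(r^3)$ for every $x\in\X$. The Taylor coefficients of $E_t$ in $r$ of order at most two then vanish on $\X$, hence in $\F$. This proves the claim.

\medskip\noindent\textbf{Lower bound.} Let $\gamma_t$ be the $\alpha$-coordinate of a minimizing curve for $d_S$, and put
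\[
\sigma_t:=\gamma_t-\alpha_t,\qquad\theta:=\sup_t|\sigma_t|_m,\qquad N^2:=\int_0^1\|\partial_t\hat\sigma_t\|^2dt .
\]
The minimizing curve stays within distance $O(r)$ of $\mu$, so $\gamma_t\to\alpha$ weakly-$*$, uniformly in $t$. By the Arzel\`a--Ascoli theorem, $\theta\to0$ as $r\to0$. At both endpoints $\|\hat\sigma_t\|=O(r^6)$, so $\sup_t\|\hat\sigma_t\|\le N+O(r^6)$.

Applying \eqref{eq:dual} at each $\gamma_t$ gives $d_S^2-\lambda\ge\mathcal Q(\gamma_\cdot)$. We bound the two terms of \eqref{eq:Q}. Integrating by parts and using \eqref{eq:split},
\[
\bigg|\int_0^1\big(\langle P_t,\partial_t\hat\sigma_t\rangle+\sigma_t(F_t)\big)dt\bigg|\le C\big(r^4\theta+r^3N+r^6\big).
\]
For the quadratic term, \eqref{eq:smoothing} gives $\|\widehat{V\sigma_t}\|^2=\langle\hat\sigma_t,V\,\widehat{V\sigma_t}\rangle\le C\theta\|\hat\sigma_t\|$. Consequently
\[
\|\widehat{Y_t\sigma_t}\|^2\le Cr^2\theta\|\hat\sigma_t\|+Cr^4\theta^2,\qquad\|\widehat{Y_t^2\sigma_t}\|\le Cr^2\theta .
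\]
Now use $a^2-4ab+2b^2\ge\frac12a^2-6b^2$ and $\lambda=O(r^2)$. For small $r$ we obtain
\[
d_S^2-\lambda\ge\tfrac14N^2-C(r^3+r^2\theta)N-C(r^4\theta+r^6)\ge-C'(r^4\theta+r^6).
\]
The right-hand side is $o(r^4)$.
\end{proof}

\section{Absence of curvature bounds}\label{sec:nobound}

The quantity $\int\Gamma_{UU}\,d\pi$ is a positive combination of the numbers $\langle\partial^iU,K_\mu\partial^iU\rangle_\mu\geq0$. If $U$ is not constant, one of these derivatives is a non-zero constant, so $X_U\ne0$. For $U,W$ linearly independent modulo constants we can thus define
\[
\Sec^\eps_\mu(U,W):=\frac{R^\eps_\mu(U,W)}{\int\Gamma_{UU}\,d\pi\int\Gamma_{WW}\,d\pi-\big(\int\Gamma_{UW}\,d\pi\big)^2}.
\]

\begin{theorem}\label{thm:nobound}
Let $d\ge1$ and $\eps>0$.
\begin{enumerate}
\item If $\mu$ has no atoms, then $\Sec^\eps_\mu$ takes every real value.
\item For every $\kappa\in\R$, no non-empty open subset of $(\PX,d_S)$ has curvature $\ge\kappa$ or curvature $\le\kappa$ in the sense of Alexandrov.
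\end{enumerate}
\end{theorem}

To find negative curvature we must switch off the first and third terms of \eqref{eq:main}. In dimension one this can be done by a resonance between an exponential potential and a periodic one.

\begin{proof}
Suppose that the potentials are real-valued finite sums of polynomials times complex exponentials. Their Taylor polynomials $U_n$ satisfy $|\partial^iU_n|\le C^{|i|+1}$ on $\X$, uniformly in $n$. So $J_{U_n}$ and $\HH_{U_n}$ converge uniformly on $\X$, in $\ell^2$ and in Hilbert--Schmidt norm respectively. Hence \eqref{eq:main} extends to such potentials, and the resulting sectional curvatures are limits of those of polynomials. The set of planes is connected, so for part 1 it suffices to prove unboundedness on both sides in this larger class.

For $U=e^{\xi\cdot x}$ with $\xi\in\mathbb C^d$, and with $j_\xi:=[\xi^i/\sqrt{i!}]_{i\ne0}$, we have
\begin{equation}\label{eq:expjets}
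J_U=U\,j_\xi,\qquad\HH_U=U\,j_\xi j_\xi^\top,\qquad j_\xi^\top j_\eta=e^{\xi\cdot\eta}-1 .
\end{equation}
By \eqref{eq:P} and the Fredholm alternative, $\PP$ is bounded on symmetric continuous functions on $(\supp\mu)^2$.

\medskip\noindent\textbf{Large positive curvature.} Take $U=e^{tx_1}$ and $W=x_1^2/2$. Then
\[
\Gamma_{UU}=(e^{t^2}-1)e^{t(x_1+y_1)}>0,\qquad\tau_{UW}=t^2\Gamma_{UU}-t^4e^{2tx_1}.
\]
Dropping the two squared norms in \eqref{eq:main}, we get as $t\to\infty$
\[
R_\mu(U,W)\ge\big(t^2-\|\PP\Gamma_{WW}\|_\infty-o(1)\big)\int\Gamma_{UU}\,d\pi .
\]
So $\Sec_\mu(U,W)\to+\infty$.

\medskip\noindent\textbf{Large negative curvature.} Let $b$ be a point of $\supp\mu$ of maximal norm. Put $e=b/|b|$ and $s(x):=e\cdot(x-b)$, so that $s<0$ on $\supp\mu\setminus\{b\}$. For a non-constant polynomial $p$ in one variable, set
\[
U_t:=e^{ts},\qquad W_t:=p\Big(\frac t{2\pi}\sin\frac{2\pi s}t\Big).
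\]
The function $W_t$ is a linear combination of exponentials $e^{\eta\cdot x}$ with $e^{te\cdot\eta}=1$. By \eqref{eq:expjets}, $\Gamma_{U_tW_t}$ and all products $\HH_{U_t}(x)\HH_{W_t}(y)$ vanish identically. A single term of \eqref{eq:main} survives:
\[
\Sec_\mu(U_t,W_t)=-\frac{\langle\Gamma_{U_tU_t},\PP\Gamma_{W_tW_t}\rangle_\pi}{\int\Gamma_{U_tU_t}\,d\pi\int\Gamma_{W_tW_t}\,d\pi}.
\]
Let $t\to\infty$. The measure $\Gamma_{U_tU_t}\pi$, normalized to mass one, converges to the Dirac mass at $(b,b)$. Each derivative of $W_t$ converges uniformly on $\X$ to that of $W:=p(s)$, and $|\partial^iW_t|\le C^{|i|+1}$ there. So $\Gamma_{W_tW_t}\to\Gamma_{WW}$ uniformly, and
\[
\inf\Sec_\mu\le-\frac{(\PP\Gamma_{WW})(b,b)}{\int\Gamma_{WW}\,d\pi}.
\]
By Taylor approximation this also holds for $W=e^{ls}$ with $l>0$. Then $\Gamma_{WW}$ is a positive multiple of $\phi_l:=e^{l(s(x)+s(y))}$. Since $\mu(\{b\})=0$, we have $\bar\phi_l\le C\int e^{ls}d\mu\to0$ uniformly on $\supp\mu$ as $l\to\infty$. By \eqref{eq:P}, $(\PP\phi_l)(b,b)\to1$, while $\int\phi_l\,d\pi\to0$. Hence $\inf\Sec_\mu=-\infty$.

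\medskip\noindent\textbf{Alexandrov bounds.} Every non-empty open set contains a measure $\mu$ with a density bounded below on $\X$. Given $S\in\R$, part 1 provides $U,W$ with $X_U,X_W$ orthonormal and $\Sec_\mu(U,W)=S$. We apply Theorem \ref{thm:distance} to their span.

First let $S<\kappa$. Choose $U_1,U_2,U_3$ in the span whose gradients are unit vectors at mutual angles of $120^\circ$. For $l\neq l'$,
\[
d_S(\mu,\mu_r^{U_l})^2=r^2+o(r^4),\qquad d_S(\mu_r^{U_l},\mu_r^{U_{l'}})^2=3r^2-\tfrac S4r^4+o(r^4).
\]
In the plane of constant curvature $\kappa$, the same configuration has $\kappa$ in place of $S$. So for small $r$, all three comparison angles at $\mu$ exceed $120^\circ$. This violates the quadruple condition for curvature $\ge\kappa$ \cite[Proposition 10.1.1]{bbi}.

Now let $S>\kappa$, and consider the four points $\mu_r^{\pm U},\mu_r^{\pm W}$. The squared sides of this quadrilateral are $2r^2-\frac S3r^4+o(r^4)$, and its squared diagonals are $4r^2+o(r^4)$. Let $\nu$ be the midpoint of a geodesic from $\mu_r^U$ to $\mu_r^{-U}$. If the curvature were $\le\kappa$, triangle comparison would give
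\[
d_S(\nu,\mu_r^{\pm W})^2\le r^2-\tfrac{S-\kappa}3r^4+o(r^4).
\]
By the triangle inequality, this contradicts $d_S(\mu_r^W,\mu_r^{-W})^2=4r^2+o(r^4)$.
\end{proof}

\section{Convergence of the curvature}\label{sec:limit}

We now fix $U,W$ and let $\eps=2h$ tend to zero. Call $u\in L^2(\mu;\R^d)$ \emph{divergence-free} if $\int u\cdot\nabla\varphi\,d\mu=0$ for all smooth $\varphi$. Consider the following condition on $\mu$:
\begin{itemize}
\item[(H)] every divergence-free field is an $L^2(\mu)$-limit of divergence-free fields in $\bigcup_{p>2}L^p(\mu)$.
\end{itemize}
It holds if $d=1$ or if $\mu$ has finite support, since then the only divergence-free field is zero. It holds for a density $\rho$ bounded above and below on a Lipschitz domain, since $\rho u$ is then a limit of smooth compactly supported solenoidal fields \cite[Chapter I, Theorem 1.4]{temam}. By the Hodge decomposition, it also holds for smooth positive densities on closed submanifolds.

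\begin{theorem}[Convergence of $R^\eps$ as $\eps\to0$]\label{thm:limit}
There is a constant $C$, depending only on $U$, $W$ and $\X$, such that for all $\mu\in\PX$ and $\eps\le1$,
\begin{equation}\label{eq:uniform}
\Big|R^\eps_\mu(U,W)-\frac6\eps\|\PP\Gamma^-_{UW}\|_\pi^2\Big|\le C\eps .
\end{equation}
For every $\mu$,
\[
0\le\liminf_{\eps\to0}R^\eps_\mu(U,W)\le\limsup_{\eps\to0}R^\eps_\mu(U,W)\le R^0_\mu(U,W).
\]
If $\mu$ satisfies \textup{(H)}, then $R^\eps_\mu(U,W)\to R^0_\mu(U,W)$.
\end{theorem}

As in \cite{mx}, the proof uses orthogonality in place of a spectral gap.

\subsection{Bounding the divergence-free part}

Let $\nu:=e^{f/\eps}\mu$, so that $\pi=e^{-|x-y|^2/\eps}\,\nu\otimes\nu$. For any partition of $\R^d$ into cubes $A$ of side $\sqrt\eps$,
\begin{equation}\label{eq:cubes}
\sum_A\nu(A)^2\le e^d\sum_A\pi(A\times A)\le e^d .
\end{equation}

\begin{lemma}\label{lem:moments}
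For every $q\ge1$ we have $\int|x-y|^q\,d\pi\le C_{d,q}\,\eps^{q/2}$. If $u\in L^p(\mu;\R^d)$ with $p>2$, then
\[
\limsup_{\eps\to0}\frac1h\int\big(u(x)\cdot(x-y)\big)^2d\pi\le\|u\|_\mu^2 .
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and \eqref{eq:cubes},
\[
\int e^{|x-y|^2/(2\eps)}d\pi\le\sum_{A,A'}e^{-\mathrm{dist}(A,A')^2/(2\eps)}\nu(A)\nu(A')\le C_d .
\]
This gives the moment bounds. By H\"older's inequality, the quadratic form in the second claim is then at most $C\|u\|^2_{L^p(\mu)}$, uniformly in $\eps$. So we may assume that $u$ is Lipschitz.

The Gaussian kernel is positive definite. Testing it against the distribution $\mathrm{div}(u\nu)$ in both variables gives
\[
\frac1h\int\big(u(x)\cdot(x-y)\big)\big(u(y)\cdot(x-y)\big)\,d\pi\le\int u(x)\cdot u(y)\,d\pi\le\|u\|_\mu^2 .
\]
Replacing $u(y)$ by $u(x)$ on the left costs $O(\sqrt\eps)$, by the third moment bound.
\end{proof}

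\begin{proof}[Proof of Theorem \ref{thm:limit}]
The functions $\Gamma$ and $\tau$ are polynomials in $(x,y,h)$. For a symmetric polynomial $\phi$,
\[
\phi(x,y)-\tfrac12\phi(x,x)-\tfrac12\phi(y,y)=O(|x-y|^2),
\]
so $\|\PP\phi\|_\pi=O(\eps)$ by Lemma \ref{lem:moments}. This proves \eqref{eq:uniform}, and with it the bound on the lower limit.

Let $w:=\frac12(\nabla^2U\,\nabla W-\nabla^2W\,\nabla U)$, and let $w^\perp$ be its orthogonal projection onto the divergence-free fields. Since $w+\nabla^2W\,\nabla U$ is a gradient, $R^0_\mu(U,W)=3\|w^\perp\|_\mu^2$. It remains to compare $h^{-1}\|\PP\Gamma^-\|_\pi^2$ with $\|w^\perp\|_\mu^2$, where $\Gamma^-=\Gamma^-_{UW}$. Taylor expansion gives
\[
\Gamma^-=w(x)\cdot(x-y)+O(|x-y|^2+\eps|x-y|),\qquad\nabla_x\Gamma^-=w(x)+O(|x-y|+\eps).
\]

\medskip\noindent\textbf{Upper bound.} For smooth $\varphi$ we have $\|\PP\Gamma^-\|_\pi\le\|\Gamma^--\varphi(x)+\varphi(y)\|_\pi$. By Lemma \ref{lem:moments},
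\[
\limsup_{\eps\to0}h^{-1}\|\PP\Gamma^-\|_\pi^2\le\|w-\nabla\varphi\|_\mu^2 .
\]
The infimum of the right-hand side over $\varphi$ is $\|w^\perp\|_\mu^2$.

\medskip\noindent\textbf{Lower bound.} Let $u\in L^p(\mu)$, $p>2$, be divergence-free. Let $T(x):=\int y\,k_\mu(x,y)\,d\mu(y)$ be the entropic map, and put
\[
Z(x,y):=u(x)\cdot(T(x)-y).
\]
The function $Z-Z^\top$ is the edge flow used in \cite{mx}. We have $\nabla_xk_\mu=h^{-1}(y-T(x))k_\mu$. For smooth $\phi(x,y)$, the identity $\int u\cdot\nabla\bar\phi\,d\mu=0$ therefore reads
\[
h^{-1}\langle Z,\phi\rangle_\pi=\int u(x)\cdot\nabla_x\phi\,d\pi .
\]
In particular, $Z$ is orthogonal to functions of $y$. It is orthogonal to functions of $x$ by the definition of $T$, so $\PP Z=Z$. Taking $\phi=\Gamma^-$ shows that $h^{-1}\langle Z,\Gamma^-\rangle_\pi\to\langle u,w\rangle_\mu$. Since $T(x)$ is the conditional mean of $y$, we also have $\|Z\|_\pi\le\|u(x)\cdot(x-y)\|_\pi$. Lemma \ref{lem:moments} now gives
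\[
\liminf_{\eps\to0}\frac{\|\PP\Gamma^-\|_\pi^2}h\ge\liminf_{\eps\to0}\frac{2\langle Z,\Gamma^-\rangle_\pi-\|Z\|_\pi^2}h\ge2\langle u,w\rangle_\mu-\|u\|_\mu^2 .
\]
Under (H) we may let $u\to w^\perp$.
\end{proof}

\begin{example}[Convergence can fail without (H)]\label{ex:fail}
We build a loop that is closed for Wasserstein transport but almost cut for entropic transport along a sequence of scales. Let $\Sigma$ be the boundary of $\X=[-1,1]\times[0,1]$. For $n\ge2$ put $L_n=4^n$ and $\eps_n=e^{-3L_n^2}$. On the bottom edge use the coordinate $s=(x_1-2^{-n})/\sqrt{\eps_n}$, and let $I_n=\{|s|<L_n\}$. These intervals are disjoint. Define
\[
\rho=\min\big(1,\sqrt{\eps_n}\,e^{2L_n|s|}\big)\ \text{ on }I_n,\qquad\rho=1\ \text{ elsewhere on }\Sigma .
\]
Take $\rho$ times arc length, add an atom of mass $2^{-n}$ at each endpoint of each $I_n$, and normalize to obtain $\mu$. Let $U=x_1^2/2$ and $W=x_1x_2$, so that $w=\frac12(x_2,-x_1)$.

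Let $u$ be the unit tangent of $\Sigma$ divided by $\rho$, and zero at the atoms. This field lies in $L^2(\mu)$, because $\int_\Sigma\rho^{-1}\le6+\sum L_n^{-1}$, and it is divergence-free. As $w$ has non-zero circulation around $\Sigma$, we get $\langle u,w\rangle_\mu\ne0$. Hence $R^0_\mu(U,W)>0$.

Now let $\eps=\eps_n$ and $L=L_n$. We have $\mu=\beta\nu$ with $\beta(x)=\int e^{-|x-y|^2/\eps}d\nu(y)$, and $\beta\le C$ by \eqref{eq:cubes}. So each endpoint of $I_n$ has $\nu$-mass at least $2^{-n}/C$. It follows that on $I_n$
\[
\beta\ge C^{-1}2^{-n}e^{-(L-|s|)^2},\qquad d\nu\le C2^n\eps\,e^{L^2+s^2}ds .
\]
Let $\Delta$ be the set of pairs on the bottom edge that are separated by the point $s=0$. We split it according to whether two, one or none of the points lie in $I_n$, and use \eqref{eq:cubes} outside $I_n$. This gives
\[
\pi(\Delta)\le C\Big(4^n\eps^2e^{2L^2}L^2+2^n\eps\int_0^Le^{-2Ls}ds+e^{-4L^2}\Big)=o(\eps).
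\]
Let $\varphi$ be a primitive of $w$ along $\Sigma$ whose only jump is at $s=0$. Then $\Gamma^-_{UW}-\varphi(x)+\varphi(y)$ is bounded, and it is $O(|x-y|^2)$ off $\Delta$, uniformly in $n$. Thus $\|\PP\Gamma^-_{UW}\|_\pi^2=o(\eps)$, and \eqref{eq:uniform} gives $R^{\eps_n}_\mu(U,W)\to0$.
\end{example}

\subsection{Comparison with the finitely supported setting}

Let $\mu=\sum_{l=1}^Na_l\delta_{x_l}$, and let $c$ be the smallest squared distance between two atoms. The off-diagonal mass of $\pi$ is at most $Ne^{-c/\eps}$ \cite[Proposition 3.1]{mx}. Since $\|\PP\phi\|_\pi\le\|\phi(x,y)-\phi(x,x)\|_\pi$, the terms of \eqref{eq:main} that involve $\PP$ are exponentially small, and
\[
R^\eps_\mu(U,W)=\frac\eps4\sum_{l=1}^Na_l\big\|[\nabla^2U(x_l),\nabla^2W(x_l)]\big\|_{\mathrm{HS}}^2+O(\eps^2).
\]
By \cite[Theorem 4.1]{mx}, the manifold of all configurations of $N$ distinct particles with these weights has exponentially small curvature at $\mu$. The ambient curvature can be of order $\eps$ because the fields $X_U$ also deform each atom, a motion that is not tangent to that manifold.

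\section*{AI disclosure}
This paper, including its proofs, was produced by an AI system.

\end{document}
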